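# How close convex optimization can come to the most consistent progression scale when questions change independently

Claude

*Autonomous unpublished manuscript*

## Abstract

A progression scale is a weighted sum of clinical items, and it is consistent on a pair of visits if the later visit scores higher. Benesh, Alcalay, Mirelman and Shamir learned such scales for Parkinson's disease in two ways: by slow direct maximization of consistency, and by fast convex surrogates that carry no guarantee.

Here we determine how far the convex approach can be improved, assuming that answers change independently across domains of bounded size. Let $\varepsilon^*\le 1/3$ be the smallest attainable fraction of inconsistent pairs, and let $\ell=\log(1/\varepsilon^*)$. We prove that a linear program achieves inconsistency at most $\varepsilon^*\exp(O(\sqrt{\ell\log\ell}))$, however many questions there are. We also construct cohorts of independent five-answer questions, with $\varepsilon^*\to0$, on which minimizing any decreasing convex loss (without a sparsity penalty) gives inconsistency at least $\varepsilon^*\exp(\Omega(\sqrt\ell))$. In this model, convex losses can therefore guarantee $(\varepsilon^*)^{1-o(1)}$, but cannot come within a constant or polylogarithmic factor of the optimum.

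## 1 Introduction

The MDS-UPDRS [2] rates Parkinson's disease by adding the answers to questions with five levels each. Benesh et al. [1] split every question into four binary *items*, one per increment, and learned a nonnegative weight for each item. Their formulation Cons maximizes consistency directly. They proved that its integer version is NP-hard, and their solver did not reach optimality in 24 hours. Their four MeanDiff formulations are convex, and one of them performed best on held-out data when all items were used.

This raises the question of how much a convex formulation must lose, and whether a better loss function could remove the loss. For arbitrary data, convex surrogates guarantee nothing [3, 4]. The known positive results assume a margin or a smooth distribution. Questionnaire data need not have either, since the answers are discrete and the best weights may span many orders of magnitude.

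We study the simplest structural assumption available for such data. The items are divided into small *domains*, such as single questions or clusters of related questions, and different domains change independently between the two visits. Within each domain the distribution is arbitrary.

This assumption alone makes the hinge loss nearly optimal. A loss of an unusual order remains, however, and no convex loss function avoids it. The obstruction uses multi-level questions, and it disappears for independent yes/no questions.

## 2 Results

Let $a\in\{-1,0,1\}^m$ be the change in the $m$ items over a random pair of visits. For weights $w\ge0$, define the *inconsistency* and the *hinge loss* by
$$\varepsilon(w)=\Pr[w\cdot a\le0],\qquad H(w)=\mathbb E\max\{0,\,1-w\cdot a\}.$$
Their minima are $\varepsilon^*$ and $H^*$. Thus $1-\varepsilon^*$ is the maximum consistency over real weights, which is the target of Cons. Throughout, $\ell=\log(1/\varepsilon^*)$ and logarithms are natural.

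### 2.1 A nearly optimal linear program

**Theorem 1.** For every $k$ there is a constant $C_k$ with the following property. Suppose the items change independently across domains of at most $k$ items each, and $0<\varepsilon^*\le1/3$. Then every minimizer $\hat w\ge0$ of $H$ satisfies
$$\varepsilon(\hat w)\le H^*\le\varepsilon^*\exp\big(C_k\sqrt{\ell\log\ell}\big).$$

If $\varepsilon^*=0$, rescaling a perfect scale gives $H^*=0$. The bound does not depend on the number of domains, on the smallest probability of an answer, or on any margin.

### 2.2 Cohorts that defeat every convex loss

Call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is convex, nonincreasing, and strictly decreasing on $(-\infty,0]$. The hinge, logistic and exponential losses are admissible. So are the losses of MeanDiff, MeanDiff-W and MeanDiff-QP (Section 4.2).

**Theorem 2.** There is a sequence of cohorts with two visits per patient, independently changing five-answer questions, and $0<\varepsilon^*\to0$, on which
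$$\varepsilon(w)\ge\varepsilon^*\exp\big(\sqrt\ell/400\big)$$
holds for each of the following weight vectors $w$:

1. every minimizer of $\mathbb E\,\varphi(w\cdot a)$ subject to $0\le w_j\le B$, for every admissible $\varphi$ and every $0<B\le\infty$;
2. every optimum of MeanDiff-SV, for every positive variance coefficient.

The cohorts do not depend on $\varphi$. Tuning hyperparameters, or even designing the admissible loss after seeing the cohort, does not help. Together, the two theorems show that the optimal power of $\ell$ in the exponent is $1/2$.

### 2.3 The role of the assumptions

Table 1 compares the result with two neighboring models. The first and last rows are proved in Supplement A.3.

| Model | Worst-case inconsistency with the best convex loss |
|---|---|
| Independent yes/no questions, each able to rise and fall | At most $2\varepsilon^*$ |
| Independent five-answer questions | $\varepsilon^*\exp(\ell^{1/2+o(1)})$ |
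| Mixture of two cohorts of independent yes/no questions | $1$, even for arbitrarily small $\varepsilon^*$ |

*Table 1: What admissible losses can guarantee as $\varepsilon^*\to0$.*

## 3 Discussion

**Contributions and key findings.** Under independence across bounded domains, direct maximization of consistency improves on one linear program by at most a factor $(1/\varepsilon^*)^{o(1)}$. This factor can exceed every power of $\log(1/\varepsilon^*)$. Replacing the hinge by another admissible loss could save at most a factor $O(\sqrt{\log\ell})$ in its exponent.

**Other approaches.** Ben-David et al. [3] showed that the hinge loss is optimal among convex losses, up to a factor of two, when it is compared with the best error at a prescribed margin. Their ratio grows as the inverse of that margin. Theorem 1 compares with the unrestricted optimum.

The closest lower bound is due to Diakonikolas et al. [5]. With adversarial labels, they showed that all convex losses can lose a factor $\Omega(\sqrt\ell)$ on Gaussian inputs, $\Omega(\ell)$ on log-concave inputs, and a polynomial factor on heavy-tailed inputs. We follow their strategy of excluding stationary points from the whole near-optimal region. In our model there are no labels to corrupt, and every outlier must arise from a product distribution.

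For independent binary votes, the optimality of log-odds weights is classical [6]. Daskalakis et al. [7] gave an additive approximation scheme for a related threshold probability of independent bits. Nemirovski and Shapiro [8] studied hinge and exponential bounds as convex approximations of probabilistic constraints. We know of no earlier result that identifies the ratio attainable by convex losses for independent multi-level variables.

**Limitations and future work.** The results are asymptotic and their constants are large. They give no numerical conclusion for the data of [1], where the best reported inconsistency is about 26%. They concern the distribution being optimized and do not address sampling error.

Independence is an idealization. By the last row of Table 1, it must hold for the entire collection of pairs. It is not enough for it to hold separately within each subtype or time gap.

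Theorem 2 does not cover the optional sparsity penalty of [1], or algorithms that solve a sequence of convex programs. The factor $\sqrt{\log\ell}$ between the two exponents remains open, as does the lower bound for questions with three or four answers.

**Other domains.** Nothing in the proofs is specific to Parkinson's disease. They apply to any additive ordinal instrument whose domains are bounded in size and change independently.

## 4 Methods

### 4.1 Encoding and model

As in [1], item $j$ of a question equals 1 when the answer is at least $j$. The vector $a$ is the later visit minus the earlier one. Independence across domains means that the restrictions of $a$ to the domains are mutually independent. Any distribution on visit pairs with rational probabilities is realized by a finite cohort with two visits per patient.

### 4.2 Approaches for optimizing the weights

Minimizing $H$ is the pairwise hinge method of [9] without a norm penalty. For observed changes $a^1,\dots,a^n$, it is the linear program
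$$\min\sum_p\xi_p\quad\text{subject to}\quad w\cdot a^p+\xi_p\ge1,\quad w\ge0,\quad\xi\ge0.$$

The convex formulations of [1] use $0\le w_j\le1$. Write $\alpha>0$ for their penalty coefficient.

- **MeanDiff** has $\varphi(x)=-x$.
- **MeanDiff-W** has $\varphi(x)=-\min\{x,\alpha x\}$, where $\alpha>1$.
- **MeanDiff-QP** has $\varphi(x)=\min\{\alpha D^2-U: U-D=x,\ U,D\ge0\}$. This is convex, as a partial minimum of a convex program, and it is strictly decreasing.
- **MeanDiff-SV** maximizes $\mathbb E[w\cdot a]-\alpha\operatorname{Var}(w\cdot a)$.

### 4.3 Proof strategy

For Theorem 1, we round an optimal scale until it has only $O(\sqrt{\ell/\log\ell})$ free parameters. Independence limits the damage done by rounding. A determinant bound, as in [10], then limits the size of the worst score drops. The division into large and small weights is adapted from [11].

For Theorem 2, we build a hierarchy of questions that forces every good scale to have geometrically decreasing weights. We then exhibit one direction that improves every admissible loss at every such scale.

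We use two standard inequalities [12, 13]. Let $Z$ be a sum of independent centered variables, each bounded in absolute value by $M$, and let $\sigma^2=\operatorname{Var}Z$.

- **Bernstein:** $\Pr[|Z|>R]\le2\exp\big(-R^2/(2\sigma^2+2MR/3)\big)$.
- **Berry–Esseen:** the distribution function of $Z/\sigma$ is uniformly within $O(M/\sigma)$ of the standard normal one.

# Appendices

## A Supplementary text

### A.1 Guarantee for the linear program

Since $\varepsilon(w)\le H(w)$, it suffices to bound $H^*$. Write $\varepsilon=\varepsilon^*$ and $\tau=\sqrt{\ell\log\ell}$. Implicit constants depend only on $k$. As $H^*\le H(0)=1$, we may assume that $\ell$ is large. Fix an optimal $w$ and put $\Delta=w\cdot a$.

#### A.1.1 Features with a common sign

Let $w^{(i)}$ be the weights in domain $i$. Consider the cone of vectors $u\ge0$ such that $u\cdot x\ge0$ for every $\{-1,0,1\}$-vector $x$ with $w^{(i)}\cdot x\ge0$. This cone is pointed and contains $w^{(i)}$. By Cramer's rule, its extreme rays have integer generators with entries at most $k!$. By Carathéodory's theorem, $w^{(i)}$ is a positive combination of at most $k$ such generators $u_j$.

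Call the integers $b_j=u_j\cdot a$ *features*. Over all domains we have
$$\Delta=\sum_j\lambda_jb_j,\qquad\lambda_j>0.$$
Any nonnegative combination of features is the change in a valid scale.

Let $X_i$ be the contribution of domain $i$ to $\Delta$. By the definition of the cone, each feature of that domain is zero or has the sign of $X_i$. Put $\kappa=k^2k!$. A domain has at most $\kappa$ features, and their absolute values sum to at most $\kappa$.

Let $p_i=\Pr[X_i\le0]$. This is positive because $\varepsilon>0$. Call domain $i$ *reliable* if $p_i\le p_0:=4^{-(\kappa+1)}$.

Give every feature of a reliable domain the weight $\lambda=\log(1/p_i)/(\kappa+1)$. The resulting contribution $X$ of that domain satisfies
$$\mathbb Ee^{-X}\le e^{-\lambda}+p_ie^{\kappa\lambda}=2p_i^{1/(\kappa+1)}\le p_i^{1/(2\kappa+2)}.$$
Since $\max\{0,1-x\}\le e^{-x}$, independence gives $H^*\le\prod_{i\text{ reliable}}p_i^{1/(2\kappa+2)}$. We are done if this product is at most $\varepsilon$. So assume
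$$\sum_{i\text{ reliable}}\log(1/p_i)\le(2\kappa+2)\ell.\tag{1}$$

Call a domain *rigid* if $p_i<e^{-\tau}$. By (1), there are $O(\ell/\tau)$ rigid domains.

#### A.1.2 Removing increases

Define the *cost* of a feature $j$ in a non-rigid domain $i$ by
$$\gamma_j=\log\big(1+\Pr[b_j>0]/p_i\big)\le\log(1/p_i)\le\tau.$$
For a set $A$ of such features, put $\gamma(A)=\sum_{j\in A}\gamma_j$ and $U_A=\sum_{j\in A}\lambda_j\max\{b_j,0\}$.

**Lemma 1:** $\Pr[\Delta\le U_A]\le e^{\gamma(A)}\varepsilon$.

**Proof:** In every domain where a feature of $A$ is positive, resample the outcome conditionally on $X_i\le0$. The new score change is at most $\Delta-U_A$. The domains remain independent. In domain $i$, the probability of any outcome is multiplied by at most
$$1+\sum_j\Pr[b_j>0]/p_i\le\prod_je^{\gamma_j},$$
where $j$ ranges over that domain's features in $A$. Hence the new change is nonpositive with probability at most $e^{\gamma(A)}\varepsilon$. ■

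Sort the features of non-rigid domains by decreasing $\lambda_j$. The *head* is the shortest prefix with $\sum_j\Pr[b_j\ne0]\ge\kappa\ell$, or the whole list if no such prefix exists. The rest of the list is the *tail*. Thus
$$\sum_{j\in\text{head}}\Pr[b_j\ne0]\le\kappa\ell+1.\tag{2}$$
If the tail is nonempty, the expected number of domains with a nonzero head feature is at least $\ell$. In that case, all head features vanish with probability at most $e^{-\ell}=\varepsilon$.

Let $\nu=\sum_{j\in\text{head}}|b_j|$ and $N=\lceil6\kappa^2\ell\rceil$. By (2), $\nu/\kappa$ is bounded by a sum of independent indicators with mean at most $\kappa\ell+1$. Therefore
$$\Pr[\nu>N]\le e^{(e-1)(\kappa\ell+1)-6\kappa\ell}\le\varepsilon^2,\qquad\mathbb E\nu^2=O(\ell^2).\tag{3}$$

The head has total cost $O(\ell)$. For reliable domains this follows from (1). For the others it follows from (2) and $\gamma_j\le\Pr[b_j>0]/p_0$.

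Cut the head into consecutive groups $G_1,\dots,G_J$ of cost at most $2\tau$, all but the last having cost at least $\tau$. Then $J=O(\ell/\tau)$.

#### A.1.3 Rounding the head

Let $t_g$ be the smallest coefficient in $G_g$, and let $s_g=t_g/(4N)$. For $j\in G_g$, replace $\lambda_j$ by $n_js_g$, where
$$n_j=\min\big\{\lfloor\lambda_j/s_g\rfloor-1,\ 8N^2\big\}>0.$$
Call $j$ *capped* if $n_j=8N^2$. Its new coefficient is then $2Nt_g$. Every coefficient in $G_g$ decreases by at least $s_g$, and an uncapped one decreases by at most $t_g/(2N)$.

Let $\Delta'$ be the resulting score change. The coefficients of the tail and of rigid domains are unchanged.

**Lemma 2:** Outside an event of probability $\varepsilon e^{O(\tau)}$ we have $\Delta'>0$, and also $\Delta'>s_J$ if the tail is nonempty.

**Proof:** Lemma 1 and (3) show that, outside an event of probability $(3+J^2e^{4\tau})\varepsilon$, all of the following hold:

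- $\nu\le N$ and $\Delta>0$;
- $\Delta>U_{G_f\cup G_g}$ for all $f\le g$;
- if the tail is nonempty, some head feature is nonzero.

If no head feature is positive, then $\Delta'\ge\Delta$, and any negative head feature gives $\Delta'\ge\Delta+s_J$. The lemma holds in this case.

Otherwise, let $G_f$ be the first group with a positive feature. Only positive features can make $\Delta'$ smaller than $\Delta$. If none of them is capped, the total decrease is at most $N\cdot t_f/(2N)=t_f/2$. Since $\Delta>U_{G_f}\ge t_f$, we get $\Delta'>t_f/2\ge s_J$.

In the remaining case, let $G_g$ be the first group with a positive capped feature. The decrease has three parts:

- Groups before $G_g$ account for nothing if $f=g$, and otherwise for at most $t_f/2\le U_{G_f}$.
- Group $G_g$ accounts for at most $U_{G_g}-2Nt_g$.
- Later groups have coefficients at most $t_g$, so they account for at most $Nt_g$.

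Hence $\Delta'\ge\Delta-U_{G_f\cup G_g}+Nt_g>s_J$. ■

#### A.1.4 The tail

Suppose the tail is nonempty. Let $Z=\sum_{j\in\text{tail}}\lambda_jb_j$ and $\sigma^2=\operatorname{Var}Z$. Each domain contributes at most $\beta=\kappa t_J$ to $Z$ in absolute value. With $R=8\ell(\sigma+\beta)$, Bernstein's inequality gives
$$\Pr[|Z-\mathbb EZ|>R]\le2e^{-6\ell}\le\varepsilon^2.$$

If $\mathbb EZ>2R$, use the scale whose change is $Z/R$. Its hinge loss vanishes when $|Z-\mathbb EZ|\le R$, and is at most $|Z-\mathbb EZ|/R$ otherwise. Cauchy–Schwarz gives $H^*\le\sigma\varepsilon/R\le\varepsilon$, and we are done.

If $\mathbb EZ<-2R$, then $Z<0$ except with probability $\varepsilon^2$. Delete the tail from $\Delta'$. We still have $\Pr[\Delta'\le0]\le\varepsilon e^{O(\tau)}$, and we proceed as for an empty tail.

We may therefore assume
$$\Pr[|Z|>3R]\le\varepsilon^2,\qquad\mathbb EZ^2\le5R^2.\tag{4}$$

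**Lemma 3:** There is $s_0>0$ with $R/s_0\le\ell^{O(1)}$ and $\Pr[\Delta'\le s_0]\le\varepsilon e^{O(\tau)}$.

**Proof:** If $\sigma\le\ell^2\beta$, take $s_0=s_J$ and apply Lemma 2.

Otherwise take $s_0=\sigma/\ell$, so that $R\le16\ell^2s_0$. The tail part of each domain has variance at most $\beta^2<s_0^2/\ell^2$. Greedily collect non-rigid domains into disjoint bundles whose tail parts have variance in $[s_0^2,2s_0^2]$. This gives between $\ell^2/3$ and $\ell^2$ bundles.

Call a bundle *quiet* if it has a nonzero head feature with probability at most $0.01$. By (2), all but $O(\ell)$ bundles are quiet, so at least $\ell^2/4$ are.

Let $Y$ be the contribution of a quiet bundle to $\Delta'$, and let $\mu$ be the mean of its tail part. The Berry–Esseen error for that part is $O(1/\ell)$. A standard normal variable is below $-1$ with probability greater than $0.15$. Hence
$$\Pr[Y\ge\mu]\ge0.1,\qquad\Pr[Y\le\mu-s_0]\ge0.1.$$
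As $Y$ is independent of $\Delta'-Y$,
$$\Pr[\Delta'\le s_0,\ Y\ge\mu]\le\Pr[\Delta'-Y\le s_0-\mu]\le10\Pr[\Delta'\le0].$$
Sum this over the quiet bundles, and add the probability that none of them has $Y\ge\mu$. This gives
$$\Pr[\Delta'\le s_0]\le10\ell^2\Pr[\Delta'\le0]+0.9^{\ell^2/4}.$$
Lemma 2 completes the proof. ■

#### A.1.5 Bounding the remaining parameters

**Proof of Theorem 1:** Form a random vector $x$ with the following coordinates:

- the features of the rigid domains;
- the integer $\sum_{j\in G_g}n_jb_j$ for each group $G_g$;
- the number $Z/s_0$, if there is a tail.

Its dimension is $d=O(\ell/\tau)$. We have $\Delta'=z^0\cdot x$, where $z^0\ge0$ lists the coefficients of the rigid features, then $s_1,\dots,s_J$, then $s_0$ if there is a tail.

Call an outcome *typical* if $\nu\le N$ and, when there is a tail, $|Z|\le3R$. By (3) and (4), atypical outcomes have probability at most $2\varepsilon^2$. On typical outcomes, $\|x\|_\infty\le M$ for an integer $M=\ell^{O(1)}$. Also $\mathbb E\|x\|_1^2\le\ell^{O(1)}$.

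Call an outcome *good* if it is typical and $\Delta'>s_0$, where we set $s_0=0$ if there is no tail. By Lemmas 2 and 3, an outcome fails to be good with probability at most $\varepsilon e^{O(\tau)}$.

Round the tail coordinate of $x$ down to obtain an integer vector $\bar x\le x$. On good outcomes, $z^0\cdot\bar x\ge\Delta'-s_0>0$. There are finitely many outcomes, so a multiple of $z^0$ lies in the polyhedron
$$\{z\ge0:\ z\cdot\bar x\ge1\text{ for all good outcomes}\}.$$
This polyhedron therefore has a vertex $z$. By Cramer's rule, its coordinates are at most
$$D=d!\,M^d=e^{O(d\log\ell)}=e^{O(\tau)}.$$

The scale whose change is $z\cdot x$ has nonnegative weights and zero hinge loss on good outcomes. On every outcome its hinge loss is at most $1+D\|x\|_1$. Applying Cauchy–Schwarz to the atypical outcomes, we obtain
$$H^*\le\varepsilon e^{O(\tau)}(1+DdM)+\sqrt2\,\varepsilon\Big(1+D\sqrt{\mathbb E\|x\|_1^2}\Big)\le\varepsilon e^{O(\tau)}.\qquad■$$

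### A.2 Lower bound for all convex losses

#### A.2.1 The cohort

Let $s$ be a large integer, $\delta=2^{-s}$ and $r=32000s$. There are $r$ questions. Question 1 uses the answers $0,\dots,4$. The others use only $0,\dots,3$, and we ignore their fourth items, which never change.

Independently of the others, question $i$ does one of three things:

- It *stays* at 0, with probability $\delta$.
- It *drops* from its highest used answer to 0, with probability $\delta^{r+1-i}$.
- Otherwise it *rises* by one level, through a uniformly chosen used item.

Give each item of question $i$ the weight $4^{-i}$. A pair is then inconsistent only if all questions stay, or if the first question that changes drops. These are $r+1$ events, each of probability $\delta^r$. Every scale fails when all questions stay. Thus
$$\delta^r\le\varepsilon^*\le(r+1)\delta^r.\tag{5}$$

Call $w$ *accurate* if $\varepsilon(w)<\delta^{r-1}/24$. We will show that none of the weight vectors in Theorem 2 is accurate.

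#### A.2.2 Accurate scales have decreasing weights

For question $i$, let $X_i$ be its contribution to $\Delta=w\cdot a$. Let $W_i$ be the total weight of its used items, and let $m_i$ be the smallest of those weights. Put $S_i=\sum_{j\ge i}W_j$, with $S_{r+1}=0$.

For $i\ge2$ we have
$$\Pr\Big[\sum_{j\ge i}X_j\le S_i/3\Big]\ge1/3.\tag{6}$$
To see this, draw in advance the item through which each question would rise. The total weight of these items bounds $\sum_{j\ge i}X_j$ from above. Shifting all the choices cyclically gives three equally likely totals that add up to $S_i$. One of them is at most $S_i/3$.

**Lemma 4:** If $w$ is accurate, then $S_i\ge2S_{i+1}$ for $2\le i\le r$. Moreover, $m_1>S_2/3\ge2S_5$.

**Proof:** Fix $2\le i\le r$, and consider the event in which:

- questions $1,\dots,i-2$ stay;
- question $i-1$ rises through its lightest item;
- question $i$ drops;
- the later questions contribute at most $S_{i+1}/3$.

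By (6), its probability is at least $\delta^{i-2}\cdot\frac18\cdot\delta^{r+1-i}\cdot\frac13=\delta^{r-1}/24$. It must therefore contain a consistent outcome, so
$$m_{i-1}>W_i-S_{i+1}/3.\tag{7}$$
For $i\ge3$ we have $m_{i-1}\le W_{i-1}/3$, and (7) gives
$$S_{i-1}-2S_i>2(S_i-2S_{i+1}).$$
The first assertion follows by downward induction from $S_r\ge0=2S_{r+1}$. For $i=2$, (7) gives $m_1>S_2-\frac43S_3\ge S_2/3$. Finally, $S_2\ge8S_5$. ■

#### A.2.3 A common descent direction

Let $\theta=0.999$ and $V=\sum_{j=5}^r\theta^j$, so that $900\le V\le1000$. Define a direction $v$ as follows. Each item of question 1 gets $-0.8V$. Each used item of a question $j\ge5$ gets $\theta^j$. All other items get 0.

Let $Y\in[-3V,V]$ be the contribution of questions $5,\dots,r$ to $v\cdot a$. Then
$$v\cdot a=\begin{cases}Y+3.2V\ge0.2V&\text{if question 1 drops,}\\ Y&\text{if it stays,}\\ Y-0.8V&\text{if it rises.}\end{cases}\tag{8}$$

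**Lemma 5:** For large $s$, $\Pr[Y<0.8V]\le\delta^6$ and $\mathbb E\max\{0,-Y\}\le\delta^r$.

**Proof:** Only questions $5,\dots,r$ are involved. If all of them rise, then $Y=V$. Each one that does not rise lowers $Y$ by at most 4. So $Y<0.8V$ requires at least 45 such questions, which has probability at most $(2r\delta)^{45}\le\delta^6$.

Now suppose $Y<0$. Let $j$ be the first question that drops, $D$ the number of drops, and $h$ the number of rises before $j$. Those rises contribute at least $h\theta^j$, and the drops contribute at least $-3D\theta^j$. Hence $h\le3D-1$.

Charge each question $i>j$ the amount 0 if it rises, 1 if it stays, and $r+1-i$ if it drops. Let $n$ be the total charge. The $D-1$ later drops have distinct positive charges, so $n\ge D(D-1)/2$. Consequently
$$h\le3D-1\le D(D-1)/4+10\le n/2+10.$$

For fixed $j$, independence gives $\mathbb E(2r\delta)^{-n}\le(1+1/r)^r\le e$. So any given value of $n$ has probability at most $e(2r\delta)^n$. Also, the probability that all but at most $n/2+10$ of the questions $5,\dots,j-1$ stay is at most $\delta^{j-5}(r/\delta)^{n/2+10}$. The probability that $Y<0$ with given values of $j$ and $n$ is therefore at most
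$$\delta^{j-5}(r/\delta)^{n/2+10}\cdot\delta^{r+1-j}\cdot e(2r\delta)^n=e\,r^{10}\delta^{r-14}\big(2r^{3/2}\delta^{1/2}\big)^n\le\delta^{r-15+n/3}.$$

If $j\le r/2$, then $\sum_{i=j+1}^r\theta^i\ge900\theta^j$. At most $n$ later questions fail to rise, so $Y\ge\theta^j(897-4n)$. In particular $n\ge60$. These outcomes have total probability at most $2r\delta^{r+5}$, and on them $-Y\le3000$.

If $j>r/2$, the total probability is at most $2r\delta^{r-15}$, and
$$-Y\le3000\,\theta^{r/2}\le3000e^{-16s}\le3000\delta^{16}.$$
Altogether, $\mathbb E\max\{0,-Y\}\le12000\,r\,\delta^{r+1}\le\delta^r$. ■

Consider only outcomes of positive probability. A set of outcomes is a *lower set* if, along with each of its members, it contains every outcome with strictly smaller $\Delta$.

**Lemma 6:** If $w$ is accurate, every nonempty lower set $L$ satisfies $\mathbb E[(v\cdot a)\mathbf 1_L]>0$.

**Proof:** If question 1 drops throughout $L$, this follows from (8).

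Otherwise, $L$ contains an outcome with $\Delta\ge-S_2$. Consider the outcomes in which question 1 drops and the other questions contribute at most $S_2/3$. By Lemma 4, they have $\Delta\le-4m_1+S_2/3<-S_2$, so they all belong to $L$. By (6) and (8), they contribute at least $0.2V\delta^r/3\ge60\delta^r$ to the expectation.

Outcomes with $v\cdot a<0$ are of three kinds.

1. Question 1 stays and $Y<0$. By Lemma 5, these subtract at most $\delta^r$.
2. Question 1 rises, $Y<0.8V$, and one of questions 2–4 drops. By independence, these subtract at most $4V\cdot3\delta^{r-3}\cdot\delta^6\le\delta^r$.
3. Question 1 rises, $Y<0.8V$, and none of questions 2–4 drops. These subtract at most $4V\delta^6$.

The contribution $60\delta^r$ outweighs the first two kinds.

Suppose $L$ contains an outcome of the third kind. That outcome has $\Delta\ge m_1-S_5>S_5$. So $L$ also contains every outcome in which questions 1–4 stay. Those with $Y\ge0.8V$ contribute at least $0.8V\delta^4/2>4V\delta^6$, which outweighs the third kind. ■

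#### A.2.4 No convex optimum is accurate

**Proof of Theorem 2:** For part 1, let $w$ be feasible and accurate. By Lemma 4, the weights lowered by $v$ are positive, and the weights raised by $v$ are at most $S_5<m_1\le B$. Thus $w+tv$ is feasible for small $t>0$.

The right derivative of $\varphi((w+tv)\cdot a)$ at $t=0$ equals $-\rho(a)\,v\cdot a$, where $-\rho(a)$ is a one-sided derivative of $\varphi$ at $\Delta$. By admissibility, $\rho\ge0$, and $\rho>0$ whenever $\Delta<0$. Such outcomes exist because $m_1>0$.

By convexity, each set $\{\rho>u\}$ is a lower set. Lemma 6 now gives
$$\mathbb E[\rho\;v\cdot a]=\int_0^\infty\mathbb E\big[(v\cdot a)\mathbf 1_{\rho>u}\big]\,du>0.$$
The expected loss strictly decreases along $v$, so $w$ is not a minimizer.

For part 2, suppose an optimum of MeanDiff-SV is accurate. By independence, its objective is $\sum_j(\mathbb EX_j-\alpha\operatorname{Var}X_j)$. For $j\in\{5,6,7\}$, the upper bounds on the weights are inactive, as above.

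The $j$th term is symmetric in its three weights. It is also strictly concave, because $X_j$ is constant only when all three weights vanish. The three optimal weights therefore equal $\mu_j/(2\alpha\sigma_j^2)$, where $\mu_j$ and $\sigma_j^2$ are the mean and variance of the change in the answer.

For these three questions, $\mu_j=1-o(1)$ and $\sigma_j^2=(1+o(1))\delta$. So $W_5,W_6,W_7$ are positive and their ratios tend to 1, uniformly in $\alpha$. This contradicts Lemma 4, which gives $W_5\ge S_6\ge W_6+W_7$.

In both parts, then, $\varepsilon(w)\ge\delta^{r-1}/24$. By (5), $\ell\le32000s^2$, and for large $s$
$$\frac{\varepsilon(w)}{\varepsilon^*}\ge\frac{2^s}{24(r+1)}\ge e^{s/2}\ge e^{\sqrt\ell/400}.\qquad■$$

### A.3 The neighboring models

The first claim is the log-odds rule of [6], adapted to nonnegative weights and ties.

**Claim:** Suppose the questions are independent yes/no questions, with rise and fall probabilities $u_j,d_j>0$. Then the minimizer of the exponential loss has inconsistency at most $2\varepsilon^*$.

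**Proof:** The loss $\mathbb Ee^{-w\cdot a}$ factors over the questions, and its minimizer is $w_j=\frac12\max\{0,\log(u_j/d_j)\}$.

Where $u_j<d_j$, replace both probabilities by their average. This leaves $\varepsilon(w)$ unchanged and cannot increase $\varepsilon^*$. Under the new distribution $P$, we have $w\cdot a\le0$ exactly when $P(a)\le P(-a)$. Hence $\varepsilon(w)\le\sum_a\min\{P(a),P(-a)\}$. Every scale fails on at least one of $a$ and $-a$, so this sum is at most $2\varepsilon^*$. ■

**Claim:** For every rational $0<\eta<1/2$, some mixture of two cohorts of independent yes/no questions has $\varepsilon^*\le2\eta$, while every admissible loss is minimized only at $w=0$, which has inconsistency 1.

**Proof:** Let $p=\lceil\log(1/\eta)\rceil$ and $m>p/\eta$. In the first cohort, each of $m$ items independently rises with probability $p/m$ and otherwise stays. In the second, all items fall. Mix them in proportions $1-\eta$ and $\eta$.

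Equal weights have inconsistency at most $e^{-p}+\eta\le2\eta$. Every item has negative mean change. For $w\ne0$, Jensen's inequality therefore gives $\mathbb E\varphi(w\cdot a)\ge\varphi(w\cdot\mathbb Ea)>\varphi(0)$. ■
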